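\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ra}{Ra}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\N}{N}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tM}{\tilde{\mathbf{M}}_n}
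\newcommand{\tP}{\tilde{\mathbf{P}}}
\newcommand{\tO}{\tilde{O}}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{\bf Run Budgets for Gradient-Based Kernel Dimension Reduction: A Five-Thirds Law for High-Dimensional Simulators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient-based kernel dimension reduction (gKDR) is used to compress the inputs of an expensive simulator before an emulator is trained. We determine how many runs it needs as the number $m$ of inputs grows, for standard Gaussian inputs and a simulator that depends on a fixed number of linear combinations of them. With a budget proportional to $m$, gKDR sees only the directions that sliced inverse regression sees, and we compute its limiting accuracy. Directions that first appear in second moments, for instance because of a symmetry, are outranked by spurious ones until the budget reaches an explicit constant times $m^{5/3}$. At that point the limiting subspace error jumps from one to zero. The estimator thus finds quadratic structure well before the order of $m^2$ runs that kernel regression needs to fit it, but much later than necessary. Reweighting two parts of the same matrix removes the transition, and any subquadratic budget of larger order than $m\log m$ in our range is then enough. No smoothness of the simulator is assumed.
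\end{abstract}

\section{Introduction}
\label{sec:intro}
Emulators are affordable when a simulator has few inputs, whereas boundary conditions and coefficient fields bring hundreds or thousands of them. Liu and Guillas \cite{LG} addressed this difficulty by spending a first batch of $n$ runs on the gradient-based kernel dimension reduction (gKDR) of Fukumizu and Leng \cite{FL}. The leading eigenvectors of the resulting $m\times m$ matrix $\tM$ replace the $m$ inputs, and a Gaussian process is fitted to the reduced coordinates. They obtained good predictions from a few hundred runs, both for an elliptic equation with $100$ inputs and for a tsunami model with $3200$ bathymetry coefficients. Their error bound, however, describes the limit $n\to\infty$ for a fixed input space. It leaves open the quantity that a user has to budget for: how fast must $n$ grow with $m$ for the eigenvectors to be the right ones?

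Sliced inverse regression (SIR) \cite{Li} needs only $n/m\to\infty$ \cite{LZL}, but it misses every direction in which the simulator is symmetric; see \cite{GCC} for its use with deterministic codes. Gradient methods such as active subspaces \cite{CDW} and gKDR have no such defect at the population level, and this is a main reason to prefer them. On the other hand, gKDR differentiates a kernel ridge regression. El Karoui \cite{EK} showed that kernel matrices become linear when $n$ is proportional to $m$, and quadratic functions are fitted only once $n$ is of order $m^2$ \cite{GMMM,PWZ}. The closest result that we know is due to Zhu et al.\ \cite{ZDDF}. For inputs on the hypercube, they proved that the average gradient outer product of a scalar kernel ridge regression recovers the subspace with $n\asymp m^{p+\delta}$ samples, if the terms of degree at most $p$ involve all relevant directions. For a symmetric direction this is more than $m^2$ runs.

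We show that the answer for gKDR is neither $m$ nor $m^2$. A direction that is invisible to first moments and visible to second moments gives $\tM$ an eigenvalue of order $n^2/m^4$. The sampling error of the linear part of the fit gives spurious eigenvalues of order $m/n$, with eigenvectors orthogonal to everything that matters. The two families cross without mixing. Our main result, Proposition \ref{prop:main}, locates the crossing at
\begin{equation}\label{eq:nstar}
n^*=\left(\frac{\chi^2\,\nu_1}{\beta^4\,s_{\min}}\right)^{1/3}m^{5/3}.
\end{equation}
Here $\beta$ and $\chi$ are explicit functions of the bandwidth and the regularization, while $\nu_1$ and $s_{\min}$ depend only on the simulator and the output kernel. The subspace error tends to $1$ below $n^*$ and to $0$ above it. We also give the exact limiting accuracy when $n$ is proportional to $m$, including $n<m$, and we show that the same fit yields the whole subspace for $n\gg m\log m$ after a reweighting.

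Budgets of order $m$ are already known to suffice for estimators built directly from second moments \cite{MM,DLB}. Our contribution is the sharp behavior of the kernel gradient estimator, and the fact that it contains such an estimator. The harmonic expansion of the kernel matrix from which we start follows \cite{GMMM}. Its error in operator norm is too large to locate the transition, and we remove that error with a sign symmetry and a leave-one-out bound.

Section \ref{sec:gkdr} recalls gKDR and fixes the setting. Section \ref{sec:exp} expands the estimator in high dimension. The number of runs is determined in Section \ref{sec:runs}. Section \ref{sec:ill} evaluates the formulas on examples, and Section \ref{sec:dis} discusses their scope.

\section{Gradient-based kernel dimension reduction}
\label{sec:gkdr}
The simulator is $Y=\varphi(\mathbf{B}^TX)$, where $X\sim\N(0,\bI_m)$ and $\mathbf{B}^T\mathbf{B}=\bI_d$. The dimension $d$ and the measurable map $\varphi:\R^d\to\mathcal{Y}$ are fixed. Let $\cS=\Ra(\mathbf{B})$, with orthogonal projection $\bP$. We observe $n$ independent runs $(X_i,Y_i)$, and $\bX$ is the $n\times m$ matrix of inputs. All limits are in probability, as
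\begin{equation}\label{eq:range}
m\to\infty,\qquad \delta m\le n\le m^{2-\delta}\quad\text{for a fixed }\delta>0.
\end{equation}
The procedure commutes with rotations. We may therefore write $X=(U,V)$, where $U=\mathbf{B}^TX$ consists of the first $d$ coordinates, and $\bX=[\mathbf{U}~\mathbf{V}]$.

The input kernel is
\[
k_{\mathcal X}(x,x')=\exp\left(-\beta|x-x'|^2/(2m)\right).
\]
The parameter $\beta$ may depend on the data, provided that it converges to a positive constant, which we also call $\beta$ in limiting formulas. The bandwidth in \cite{LG} is $c_1$ times the median pairwise distance, and gives $\beta\to1/(2c_1^2)$. The output kernel $k_{\mathcal Y}$ is fixed and measurable, with $k_{\mathcal Y}(y,y)\le1$ and a separable reproducing kernel Hilbert space (RKHS) $\cH$. Put $\psi(y)=k_{\mathcal Y}(\cdot,y)$. With Gram matrices $\bG_X,\bG_Y$ and a deterministic $\epsilon_n\ge0$, the estimator of \cite{FL,LG} is
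\begin{equation}\label{eq:M}
\tM=\frac1n\sum_{i=1}^n\nabla\mathbf{k}(X_i)^T(\bG_X+n\epsilon_n\bI)^{-1}\bG_Y(\bG_X+n\epsilon_n\bI)^{-1}\nabla\mathbf{k}(X_i),
\end{equation}
where $\nabla\mathbf{k}(x)$ is the $n\times m$ matrix with rows $\nabla_xk_{\mathcal X}(X_j,x)$. One retains $d'\ge d$ leading eigenvectors, and $\tP$ denotes the projection onto their span. We measure the error by $\|(\bI-\tP)\bP\|\in[0,1]$. For $d'=d$ this is the distance between subspaces used in \cite{LG}.

For a vector $v$ and $g\in\cH$, let $v\otimes g$ be the operator $h\mapsto\langle g,h\rangle v$. Operator and Hilbert--Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\lambda_j(\cdot)$ is the $j$th largest eigenvalue. An array $c\in\cH^n$ is treated as an operator $\cH\to\R^n$ with rows $c_i$, and we put $\|c\|_n^2=n^{-1}\sum_i\|c_i\|^2$ and $\|c\|_\infty=\max_i\|c_i\|$. If $\Psi$ has rows $\psi(Y_i)$, then $\bG_Y=\Psi\Psi^*$. Define
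\[
\alpha=(\bG_X+n\epsilon_n\bI)^{-1}\Psi,\qquad \hat F(x)=\sum_jk_{\mathcal X}(X_j,x)\alpha_j,\qquad J_i=\nabla\mathbf{k}(X_i)^T\alpha .
\]
Thus $\hat F$ is the ridge regression of $\psi(Y)$ on $X$, $J_i$ is its gradient at $X_i$, and $\tM=n^{-1}\sum_iJ_iJ_i^*$. For such families of operators we use the norm
\[
\|J\|_*=\Big\|\frac1n\sum_iJ_iJ_i^*\Big\|^{1/2}=\sup_{|v|=1}\big\|(J_i^*v)_i\big\|_n .
\]

The limits involve the first two inverse moments of the simulator. Let $\mu=\E\psi(Y)$, let $C_Y$ be the covariance operator of $\psi(Y)$, and put
\[
L=\E[X\otimes\psi(Y)],\qquad Q(v)=\E[(XX^T-\bI)v\otimes\psi(Y)] .
\]
With an independent copy $(X',Y')$, define
\begin{align*}
\bM_1&=LL^*=\E[k_{\mathcal Y}(Y,Y')XX'^T],\\
\bM_2&=\E[Q(X)Q(X)^*]=\E[k_{\mathcal Y}(Y,Y')(XX^T-\bI)(X'X'^T-\bI)].
\end{align*}
These are kernel analogues of the matrices behind SIR and sliced average variance estimation \cite{Li,CW}; see also \cite{DLB}. Both vanish outside a fixed $d\times d$ block.

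We call $\cS_1=\Ra(L)$ the \emph{visible} subspace and its orthogonal complement $\cS_2$ in $\cS$ the \emph{hidden} subspace. Their dimensions are $d_1,d_2$ and their projections are $\bP_1,\bP_2$. Let $\Pi$ project $\cH$ onto $\Ker(L)$. Two lists of eigenvalues will compete:
\[
s_1\ge\dots\ge s_{d_2}=s_{\min}\ \text{ of }\bP_2\bM_2\bP_2\text{ on }\cS_2,
\qquad \nu_1\ge\nu_2\ge\dots\ \text{ of }\Pi C_Y\Pi .
\]
The second list is padded with zeros if necessary. In particular,
\[
\nu_1=\max\{\Var g(Y):\ \|g\|_{\cH}\le1,\ \Cov(X,g(Y))=0\}.
\]
For a Gaussian output kernel, $\cH$ is dense in $L^2$ of the law of $Y$. In that case $v\in\cS$ is hidden exactly when $\E[v^TX|Y]=0$, and $s_{\min}>0$ unless some hidden $v\neq0$ also satisfies $\E[XX^T|Y]v=v$. Moreover, every $\nu_j$ is then positive if $Y$ has infinite support, since $C_Y$ has infinite rank.

\section{The estimator in high dimension}
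\label{sec:exp}
The following scales are used throughout:
\begin{equation}\label{eq:scales}
\chi_0=e^\beta-1-\beta,\quad \chi=\chi_0+e^\beta n\epsilon_n,\quad
\eta=\frac{\sqrt n}{m},\quad q=\frac{\beta^2n}{\chi m^2},\quad \omega=\sqrt{\frac mn}+q .
\end{equation}
A term is $\tO(x)$ if its norm is at most $x\log^Cm$ with probability tending to one, for some constant $C$. Since $\eta\le m^{-\delta/2}$ and $m^{-1/2}=\eta\sqrt{m/n}$, we have
\begin{equation}\label{eq:small}
\tO(m^{-1/2})=o_p(\sqrt{m/n}),\qquad \tO(\eta^3/\chi)=o_p(q).
\end{equation}
The estimates of this section hold simultaneously for all $\beta$ in a compact subinterval of $(0,\infty)$, which is what permits a data-dependent bandwidth. This is automatic except at one marked place, because the random quantities that we bound do not involve $\beta$.

\subsection{The Gram matrix}
Put $t_i=|X_i|^2/m$, $\xi_i=t_i-1$, $w_i=e^{-\beta\xi_i/2}$ and $\bD=\diag(w_i)$. With $\bS=\bX\bX^T/m$ and $A_{ij}=e^{\beta S_{ij}}$, we have $\bG_X=e^{-\beta}\bD\bA\bD$. Let $z_{ij}$ be the cosine of the angle between $X_i$ and $X_j$. Standard Gaussian tail bounds give
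\[
\max_i|\xi_i|=\tO(m^{-1/2}),\qquad \max_{i\ne j}|z_{ij}|=\tO(m^{-1/2}),\qquad \|\bX\|=O_p(\sqrt n).
\]
Let $p_l$ be the Gegenbauer polynomial of degree $l$ for the sphere in $\R^m$, with $p_l(1)=1$. Let $\bH_l$ have zero diagonal and off-diagonal entries $p_l(z_{ij})$.

\begin{proposition}\label{prop:gram}
There are scalars $c_0=1+O(1/m)$, $\beta_1=\beta+O(1/m)$ and $c_*=O(1)$, and a vector $u$ with $\max_i|u_i-c_0|=\tO(m^{-3/2})$, such that
\[
\bA=uu^T+\beta_1\bS+\chi_0\bI+\bE+\tO(m^{-1/2}),\qquad
\bE=\frac{\beta^2}{2}\bH_2+\frac{c_*}{m}\xi\xi^T .
\]
Moreover, $\bH_2=\tO(\eta)$ and $\xi\xi^T/m=\tO(\eta^2)$.
\end{proposition}

\begin{proof}
We use \cite[Theorem 5.62]{V}. It states that if $n\le N$ independent isotropic vectors in $\R^N$ have length $\sqrt N$, and $\bI+\bH$ is their Gram matrix divided by $N$, then
\[
\E\|\bH\|\le C\Big(\log n\ \E\max_i\sum_{j\ne i}H_{ij}^2\Big)^{1/2}.
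\]
Apply this to an orthonormal basis of the $N\asymp m^l$ spherical harmonics of degree $l$, evaluated at $X_i/|X_i|$. By the addition formula, $\bH=\bH_l$. We have $|p_l(z)|\le C(|z|+m^{-1/2})^l$ and $P(|z_{12}|>x)\le2e^{-mx^2/2}$. Hence $\bH_l=\tO(\sqrt{n/m^l})$ for $l=2,3,4$.

The first powers of $z$ have the expansions
\[
z^2=\frac1m+\frac{m-1}{m}p_2,\qquad
z^3=\frac{3z}{m+2}+\frac{m-1}{m+2}p_3,\qquad
z^4=\frac{3}{m(m+2)}+\kappa_2p_2+\kappa_4p_4,
\]
with $\kappa_2=O(1/m)$ and $\kappa_4=O(1)$. Put $\bT=\diag(t_i)$. Since $S_{ij}=\sqrt{t_it_j}\,z_{ij}$, the Taylor polynomial of degree four of $e^{\beta S_{ij}}$ is, for $i\ne j$, the $(i,j)$ entry of
\begin{align*}
\bar\bA={}&\one\one^T+\beta\bS+\frac{\beta^2}{2m}\big(tt^T+(m-1)\bT\bH_2\bT\big)
+\frac{\beta^3}{6(m+2)}\big(3\bT\bS\bT+(m-1)\bT^{3/2}\bH_3\bT^{3/2}\big)\\
&+\frac{\beta^4}{24}\bT^2\Big(\frac{3\,\one\one^T}{m(m+2)}+\kappa_2\bH_2+\kappa_4\bH_4\Big)\bT^2 .
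\end{align*}
Uniformly over entries, $\bA-\bar\bA$ is $\tO(m^{-5/2})$ off the diagonal and $\chi_0+\tO(m^{-1/2})$ on it. As $n\le m^2$, this gives $\bA=\bar\bA+\chi_0\bI+\tO(m^{-1/2})$.

The terms containing $\bH_3$, $\bH_4$ or $\kappa_2$ are $\tO(m^{-1/2})$. Replacing $\bT$ by $\bI$ in the other terms has the same cost, since $\bH_2$, $\bS/m$ and $\one\one^T/m^2$ have bounded norms. Apart from $\beta_1\bS+\beta^2\bH_2/2$, what remains is $(1+c_4)\one\one^T+c_2tt^T$, where $c_2=\beta^2/(2m)$ and $c_4=O(m^{-2})$. Set $c_0=(1+c_2+c_4)^{1/2}$ and $u=c_0\one+c_2\xi/c_0$. The remaining matrix then equals $uu^T+(c_2-c_2^2/c_0^2)\xi\xi^T$. Finally, $|\xi|^2=\tO(n/m)$.
\end{proof}

It is convenient to rescale the coefficients to $a=e^{-\beta}\bD\alpha$. They solve
\begin{equation}\label{eq:a}
(\bA+e^\beta n\epsilon_n\bD^{-2})a=(uu^T+\beta_1\bS+\chi\bR^{-1})a=\bD^{-1}\Psi ,
\end{equation}
where $\bR$ is defined by equating the two matrices. Proposition \ref{prop:gram} gives $\bR^{-1}=\bI+\bE/\chi+\tO(m^{-1/2})$. By the Neumann series and \eqref{eq:small},
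\begin{equation}\label{eq:R}
\bR=\bI-\frac{\bE}{\chi}+\frac{\beta^4}{4\chi^2}\bH_2^2+o_p(\omega),\qquad \bR-\bI=\tO(\eta/\chi+m^{-1/2}).
\end{equation}
In particular, with probability tending to one,
\begin{equation}\label{eq:pos}
\bG_X+n\epsilon_n\bI\succeq e^{-\beta}\chi\bI/2 .
\end{equation}
Differentiating the kernel yields
\begin{equation}\label{eq:J}
J_i=\frac\beta m\,w_i\sum_jA_{ij}\,X_j\otimes a_j-\frac\beta m\,X_i\otimes\hat F(X_i).
\end{equation}

\subsection{The fitted coefficients}
For the rest of this section we assume that
\begin{equation}\label{eq:A}
n/m\to\infty,\qquad m\epsilon_n\to0 .
\end{equation}
The second condition says that the regularization does not shrink linear functions. Define the residuals and their sample covariance with the inputs by
\[
r_i=\psi(Y_i)-\mu-L^*X_i,\qquad Z=\bX^Tr/n .
\]
Each $r_i$ is a function of $U_i$, with $\E r_i=0$, $\E[X_i\otimes r_i]=0$ and covariance $C_Y-L^*L$. Therefore $\|Z\|_F=O_p(\sqrt{m/n})$ and $\|r\|_\infty=O_p(\sqrt{\log n})$.

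\begin{proposition}\label{prop:coef}
Assume \eqref{eq:A}, and put $b=\beta_1\bX^Ta/m$ and $\gamma=\chi m/(\beta_1n)$, so that $\gamma\to0$. Then
\[
\|\chi a-r\|_n=o_p(1),\qquad
\Big\|b-\frac{L}{1+\gamma}-Z\Big\|_F=o_p(\omega),\qquad
\|\chi a\|_\infty=O_p\Big(\sqrt{\frac{n\log n}{m}}\Big).
\]
\end{proposition}

\begin{proof}
\emph{First estimate.} Put $b_0=\sum_iu_ia_i$ and $\Phi=[u~\bX]$. Stack the intercepts and slopes as $\theta=(\mu,L)$ and $\Delta=(b_0-\mu,\,b-L)$. Then $\bD^{-1}\Psi=\Phi\theta+r+e$ with $\|e\|_n=\tO(m^{-1/2})$, and \eqref{eq:a} reads
\begin{equation}\label{eq:res}
\chi a=\bR(r+e-\Phi\Delta).
\end{equation}
Multiplying by $\Phi^T/n$, with $\Gamma=\diag(\chi/n,\gamma\bI_m)$, we get
\begin{equation}\label{eq:normal}
(\Phi^T\bR\Phi/n+\Gamma)\Delta=\Phi^T\bR(r+e)/n-\Gamma\theta .
\end{equation}
Here $\Phi^T\Phi/n-\bI$, $\bR-\bI$ and $\Gamma$ tend to zero in norm, and $\|\Phi^Tr/n\|_F\to0$. Hence $\|\Delta\|_F\to0$, and \eqref{eq:res} gives the first estimate.

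\emph{Second estimate.} Let $c$ be either the array $r$ or the scalar array $\one$. We claim that
\begin{equation}\label{eq:sym}
\|\bX^T(\bR-\bI)c/n\|_F=o_p(\omega).
\end{equation}
By \eqref{eq:R}, it suffices to bound $\bX^T\bW c/n$ for $\bW=\bH_2$, $\xi\xi^T/m$ and $\bH_2^2$. None of these matrices changes when a single $X_i$ is replaced by $-X_i$. Condition on the unordered pairs $\{\pm X_i\}$. Then $X_i=\varsigma_i\bar X_i$ and $c_i=c_i^++\varsigma_ic_i^-$, with independent uniform signs $\varsigma_i$ and $\|c^\pm\|_n=O_p(1)$. If $\bW^\circ$ is the off-diagonal part of $\bW$, then
\[
\bX^T\bW^\circ c=\sum_i\varsigma_i\,\bar X_i\otimes(\bW^\circ c^+)_i+\sum_{i\ne j}\varsigma_i\varsigma_jW_{ij}\,\bar X_i\otimes c_j^- .
\]
We have $\|\bW^\circ\|\le2\|\bW\|$ and $\sum_iW_{ij}^2\le\|\bW\|^2$. The conditional mean of the squared Hilbert--Schmidt norm is thus at most
\[
n\max_i|X_i|^2\,\|\bW\|^2\big(4\|c^+\|_n^2+2\|c^-\|_n^2\big).
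\]
So the off-diagonal part contributes $O_p(\|\bW\|\sqrt{m/n})=o_p(\omega)$.

The diagonal of $\bH_2$ is zero and that of $\xi\xi^T/m$ is $\tO(m^{-2})$. Given $X_i$, the entry $(\bH_2^2)_{ii}=\sum_{j\neq i}p_2(z_{ij})^2$ is a sum of independent terms whose law does not depend on $X_i$. It has mean $h=O(\eta^2)$ and variance $O(n/m^4)$. The diagonal of $\bH_2^2$ therefore contributes $h\bX^Tc/n+\tO(\sqrt n/m^2)$. Since $\|\bX^Tc/n\|_F=O_p(\sqrt{m/n})$, this proves \eqref{eq:sym}.

It follows that $\bX^T\bR(r+e)/n=Z+o_p(\omega)$ and $\bX^T\bR u/n=O_p(\omega)$. As $b_0-\mu=o_p(1)$, the last $m$ rows of \eqref{eq:normal} become
\[
(\bG+\gamma\bI)(b-L)=Z-\gamma L+o_p(\omega),\qquad \bG=\bX^T\bR\bX/n .
\]
Now $\|\bG-\bI\|=O_p(\sqrt{m/n})+\tO(\eta/\chi)$ and $\gamma/\chi=O(m/n)$. Hence $\|\bG-\bI\|(\|Z\|_F+\gamma)=o_p(\omega)$, and $\bG$ may be replaced by $\bI$ in solving for $b-L$. This gives the second estimate.

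\emph{Third estimate.} First fix $\beta$. Let $\hat F^{(j)}$ be the fit without run $j$, with the same diagonal shift $n\epsilon_n$. Block inversion gives
\begin{equation}\label{eq:loo}
\alpha_j=\big[(\bG_X+n\epsilon_n\bI)^{-1}\big]_{jj}\big(\psi(Y_j)-\hat F^{(j)}(X_j)\big).
\end{equation}
Let $N_j^2$ be the sum of the squared $k_{\mathcal X}$-RKHS norms of the coordinates of $\hat F^{(j)}$ in an orthonormal basis of $\cH$. Inequality \eqref{eq:pos} passes to principal submatrices, so $N_j^2\le Cn$ for all $j$ on that event. The reproducing property for derivatives gives
\begin{equation}\label{eq:lip}
\sup_x\|\nabla\hat F^{(j)}(x)\|_F\le N_j\sqrt{\beta/m}.
\end{equation}
The function $\hat F^{(j)}$ is independent of $X_j$. By the Gaussian Poincar\'e and concentration inequalities, $\hat F^{(j)}(X_j)$ is within $(1+x)N_j\sqrt{\beta/m}$ of the Gaussian mean of $\hat F^{(j)}$, except with probability $e^{-x^2/2}$.

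The average of $\hat F^{(j)}$ over its $n-1$ training inputs has norm at most $1$, because ridge smoothing is a contraction. The empirical and population means of $k_{\mathcal X}(\cdot,X)$ differ in RKHS norm by at most $(1+x)/\sqrt{n-1}$, except with probability $e^{-x^2/2}$, by the bounded differences inequality. On that event the Gaussian mean of $\hat F^{(j)}$ has norm at most $1+(1+x)N_j/\sqrt{n-1}$. Taking $x=4\sqrt{\log n}$ and using \eqref{eq:pos} and \eqref{eq:loo}, we obtain $\chi\|\alpha_j\|\le C\sqrt{(n/m)\log n}$.

This is the place where uniformity in $\beta$ needs an argument. Apart from \eqref{eq:pos}, the exceptional probability is $2n^{-8}$. The bound thus holds for all $j$ and all $\beta$ in a grid of mesh $n^{-3}$. It extends between grid points because $\|\partial\alpha/\partial\beta\|_F\le Cn^{3/2}/\chi^2$ on \eqref{eq:pos}.
\end{proof}

\subsection{The gradients}
We split the gradients into a weighted mean and a remainder:
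\[
\bar J=\frac{1}{\sqrt n\,|w|}\sum_iw_iJ_i,\qquad J_i^\circ=J_i-\frac{\sqrt n\,w_i}{|w|}\bar J .
\]
This is an orthogonal decomposition in the index $i$, so that
\begin{equation}\label{eq:split}
\tM=\tM^{(1)}+\tM^{(2)},\qquad \tM^{(1)}=\bar J\bar J^*,\qquad \tM^{(2)}=\frac1n\sum_iJ_i^\circ J_i^{\circ*}.
\end{equation}

\begin{proposition}\label{prop:exp}
Assume \eqref{eq:A}. There are scalars $\vartheta_n\to1$ such that, in operator norm,
\[
\bar J=\vartheta_nL+Z+o_p(\omega),\qquad \tM^{(2)}=q^2\bM_2+o_p(\omega^2).
\]
If also $n/(m\log m)\to\infty$ and $n\epsilon_n=O(1)$, then $\tM^{(2)}=q^2\bM_2+o_p(q^2)$.
\end{proposition}

\begin{proof}
For $c\in\cH^n$, put $Q_c(v)=n^{-1}\sum_j(X_j^Tv)X_j\otimes c_j$ and $[Q_c]=\sup_{|v|=1}\|Q_c(v)\|_F$. We first show that, with probability tending to one,
\begin{equation}\label{eq:Qc}
[Q_c]\le C\big(\|c\|_n+(m/n)\|c\|_\infty\big)\quad\text{for all }c .
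\end{equation}
Let $\bX_I$ consist of the rows of $\bX$ in a set $I$. The bound $P(\|\bX_I\|>\sqrt m+\sqrt{|I|}+x)\le2e^{-x^2/2}$ \cite[Corollary 5.35]{V} and a union bound give
\[
\|\bX_I\|^2\le C\big(m+|I|\log(en/|I|)\big)
\]
for all nonempty $I$ at once. If $c$ is supported on $I$, then $[Q_c]\le\|\bX_I\|^2\|c\|_\infty/n$. Normalize $\|c\|_n=1$. The entries of norm at most $1$ contribute $O(1)$. At most $n4^{-k}$ entries have norm in $(2^k,2^{k+1}]$, and they contribute at most $C2^k(m/n+(k+1)4^{-k})$. Summing over the $k\ge0$ with $2^k<\|c\|_\infty$ proves \eqref{eq:Qc}.

Next, $\E Q_r=Q$, because the entries of $XX^T-\bI$ are orthogonal to affine functions and $\E r_i=0$. Approximate $r_i$ in $L^2$ by a function $c_i$ of $U_i$ with finitely many values. For a Borel set $\Omega$, the matrix $n^{-1}\sum_j1\{U_j\in\Omega\}X_jX_j^T$ is a sample second moment of sub-Gaussian vectors. It is within $o_p(1)$ of its mean in operator norm when $n/m\to\infty$ \cite[Remark 5.40]{V}. Hence $[Q_c-\E Q_c]\to0$. By Cauchy--Schwarz in each coordinate of $\cH$, $[\E Q_c-Q]^2\le3\E\|c_1-r_1\|^2$. Apply \eqref{eq:Qc} to $\chi a-c$, use Proposition \ref{prop:coef}, and then refine the approximation. This yields
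\begin{equation}\label{eq:Qconv}
[Q_{\chi a}-Q]=o_p(1)+O_p\big(\sqrt{m\log n/n}\big).
\end{equation}

Now insert $\bA=uu^T+\beta_1\bS+\bW$ into \eqref{eq:J}, where $\|\bW\|=O_p(1)$ by Proposition \ref{prop:gram}. Put $\zeta=\sqrt{n\log n}/m^{3/2}$. There are three contributions to $J_i$.

The term $uu^T$ gives $(c_0^2\beta/\beta_1)w_ib$, with an error $\tO(qm^{-1/2}+m^{-3/2})$ uniformly in $i$. Here we used $u_j=c_0+\tO(m^{-3/2})$ and $\|a\|_n=O_p(1/\chi)$.

The term $\beta_1\bS$ gives $(\beta_1/\beta)w_i\,q\,Q_{\chi a}(X_i)$. The map $Q'=Q_{\chi a}-Q$ has the symmetry $Q'(x)^*v=Q'(v)^*x$, which implies $\|(Q'(X_i))_i\|_*\le[Q']\,\|\bX\|/\sqrt n$. By \eqref{eq:Qconv}, this contribution is $qQ(X_i)$ up to $o_p(q)+O_p(\zeta)$ in $\|\cdot\|_*$.

The term $\bW$ and the last term of \eqref{eq:J} have $\|\cdot\|_*$ norm at most
\[
\frac{C\|\bX\|}{m\sqrt n}\Big(\|\bW\|\|a\|_\infty+\max_i\|\hat F(X_i)\|\Big)=O_p(\zeta),
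\]
by Proposition \ref{prop:coef} and the identity $\hat F(X_i)=\psi(Y_i)-n\epsilon_n\alpha_i$.

Altogether,
\[
J_i=(c_0^2\beta/\beta_1)\,w_ib+qQ(X_i)+\mathcal E_i,\qquad \|\mathcal E\|_*=o_p(q)+O_p(\zeta).
\]
The first term is removed exactly in $J_i^\circ$. The second depends linearly on $U_i$ alone, and $n^{-1}\sum_iw_iU_i\to0$, so its weighted mean is $o_p(q)$. Orthogonal projections in the index $i$ do not increase $\|\cdot\|_*$. Also, $n^{-1}\sum_iQ(X_i)Q(X_i)^*\to\bM_2$ by the law of large numbers for $d\times d$ matrices. Consequently
\[
\bar J=\frac{c_0^2\beta|w|}{\beta_1\sqrt n}\,b+o_p(q)+O_p(\zeta),\qquad
\tM^{(2)}=q^2\bM_2+o_p(q^2)+O_p(q\zeta+\zeta^2).
\]
We always have $\zeta=o(\omega)$, and $\zeta=o(q)$ under the additional conditions. Substituting the expansion of $b$ completes the proof.
\end{proof}

\section{Number of runs needed for the reduction}
\label{sec:runs}

\subsection{Approximation properties}
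We begin with a fixed number of runs per input. Here the linearization of \cite{EK} turns gKDR into a linear ridge regression of $\psi(Y)$, and the calculation is a Hilbert-valued version of a familiar one; see \cite{BMR}.

\begin{proposition}\label{prop:lin}
Suppose that $n/m\to\rho\in(0,\infty)$ and that $n\epsilon_n$ has a finite limit, and write $\chi$ for the limit in \eqref{eq:scales}. Let $\vartheta\in(0,\min(1,\rho))$ solve $(\rho-\vartheta)(1-\vartheta)=\chi\vartheta/\beta$, and define
\[
\mathcal G=\frac{\vartheta^2}{\rho-\vartheta^2}\big(C_Y+(\rho-2\vartheta)L^*L\big).
\]
Then $\lambda_j(\tM)\to\lambda_j(\mathcal G)$ for each $j$. If $\lambda_j(\mathcal G)$ is positive and simple, with unit eigenvector $g_j$, then the $j$th unit eigenvector $\tilde v_j$ of $\tM$ satisfies, up to sign,
\[
\bP\tilde v_j\to\vartheta Lg_j/\sqrt{\lambda_j(\mathcal G)} .
\]
If $d'$ is fixed and $\lambda_{d'}(\mathcal G)>0$, then $\|\tP\bP_2\|\to0$.
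\end{proposition}

\begin{proof}
In this regime $\|\bA-uu^T\|$ and $\|a\|_n$ are $O_p(1)$, and $\|(\hat F(X_i))_i\|_n\le1$. Since $\max_j|X_j|=O_p(\sqrt m)$, everything in \eqref{eq:J} except the contribution of $uu^T$ is $O_p(m^{-1/2})$ in $\|\cdot\|_*$. Hence $\tM=bb^*+o_p(1)$ with $b=\beta\bX^Ta/m$. Changing $a$ by $o_p(1)$ in $\|\cdot\|_n$ changes $b$ by $o_p(1)$. By \eqref{eq:a}, we may therefore take $\beta$ and $\chi$ at their limits and suppose that
\[
(c_0^2\one\one^T+\beta\mathbf U\mathbf U^T/m+\bN)a=\Psi,\qquad \bN=\beta\mathbf V\mathbf V^T/m+\chi\bI .
\]
Split $b$ into blocks $b_U,b_V$ and put $b_0=c_0^2\sum_ia_i$. Then $a=\bN^{-1}c$, where $c=\Psi-\one\otimes b_0-\mathbf Ub_U$.

The matrix $\bN$ is independent of $(\mathbf U,\Psi)$, and its law is invariant under orthogonal conjugation. For fixed vectors $x,y$ and $k=1,2$, the difference $x^T\bN^{-k}y-n^{-1}\tr(\bN^{-k})x^Ty$ thus has second moment $O(|x|^2|y|^2/n)$. Summing over coordinates extends this to $\cH$-valued arrays. By the Marchenko--Pastur theorem, $n^{-1}\tr\bN^{-1}$ converges to the positive solution $h=h(\chi)$ of
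\[
1/h=\chi+\beta/(1+\beta\rho h),
\]
and $n^{-1}\tr\bN^{-2}\to-h'(\chi)$. The number $\vartheta=\beta\rho h/(1+\beta\rho h)$ satisfies $\chi h=1-\vartheta/\rho$, and so solves the stated equation.

Multiplying $a=\bN^{-1}c$ by $\one^T/n$ and $\mathbf U^T/n$ gives a linear system of size $d+1$ for $(b_0,b_U)$. Its limit is the nonsingular system $0=h(\mu-b_0)$, $b_U/(\beta\rho)=h(L-b_U)$. Thus $b_0\to\mu$ and $b_U\to\vartheta L$. Up to $o_p(1)$ in $\|\cdot\|_n$, the rows of $c$ are then $\psi(Y_i)-\mu-\vartheta L^*X_i$, which do not involve $\mathbf V$. Therefore
\[
b_V^*b_V=\frac{\beta}{m}\,c^*(\bN^{-1}-\chi\bN^{-2})c\ \to\ \beta\rho\,(\chi h)'\,\big(C_Y-\vartheta(2-\vartheta)L^*L\big).
\]
Differentiating $\chi/\beta=\rho/\vartheta-1-\rho+\vartheta$ gives $\beta\rho(\chi h)'=-\beta\vartheta'=\vartheta^2/(\rho-\vartheta^2)$. Adding $b_U^*b_U\to\vartheta^2L^*L$, we find $b^*b\to\mathcal G$ in norm. The first two claims follow from the singular value decomposition of $b$. For the last one, $\lambda_{d'}(\tM)\|\tP\bP_2\|^2\le\|\bP_2\tM\bP_2\|\to0$, because $\bP_2L=0$.
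\end{proof}

When all the $\nu_j$ are positive, no fixed number of runs per input therefore reveals any part of the hidden subspace. The next result says when it appears.

\begin{proposition}[The five-thirds law]\label{prop:main}
Assume \eqref{eq:range} and \eqref{eq:A}. Let $d_2\ge1$, fix $d'\ge d$, and suppose that
\[
\frac{\beta^4n^3}{\chi^2m^5}\to\tau\in[0,\infty],
\]
with $s_{\min}>0$ if $\tau=\infty$. Then the following statements hold.
\begin{enumerate}
\item[(i)] $\|\tM-\bM_1\|\to0$. For each fixed $j\geq1$, the eigenvalue $\lambda_{d_1+j}(\tM)$ is within $o_p(\omega^2)$ of the $j$th largest of the numbers
\begin{equation}\label{eq:list}
q^2s_1,\ \dots,\ q^2s_{d_2},\qquad \frac mn\nu_1,\ \frac mn\nu_2,\ \dots
\end{equation}
\item[(ii)] If $\tau s_{\min}>\nu_{d'-d+1}$, then $\|(\bI-\tP)\bP\|\to0$.
\item[(iii)] If $\tau s_{\min}<\nu_{d'-d+1}$, then $\|(\bI-\tP)\bP\|\to1$.
\item[(iv)] If $\tau s_1<\nu_{d'-d_1}$, then $\|\tP\bP_2\|\to0$.
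\end{enumerate}
\end{proposition}

\begin{proof}
Proposition \ref{prop:exp} gives $\|\tM-\bM_1\|\to0$, and hence $\|(\bI-\tP)\bP_1\|\to0$. Put $Z_\perp=(\bI-\bP)Z$. Since $\|\bP Z\|_F=O_p(n^{-1/2})=o_p(\omega)$, the blocks of $\tM$ with respect to $\cS_1\oplus\cS_1^\perp$ are
\begin{gather*}
\bM_{11}=LL^*+o_p(1),\qquad \bM_{21}=Z_\perp L^*+o_p(\omega),\\
\bM_{22}=Z_\perp Z_\perp^*+q^2\bP_2\bM_2\bP_2+o_p(\omega^2).
\end{gather*}
The first two are absent if $d_1=0$. The operator $LL^*$ is invertible on $\cS_1$, and $I-L^*(LL^*)^{-1}L=\Pi$. The Schur complement is therefore
\[
\Sigma=\bM_{22}-\bM_{21}\bM_{11}^{-1}\bM_{12}=\Sigma_0+o_p(\omega^2),\qquad
\Sigma_0=q^2\bP_2\bM_2\bP_2+Z_\perp\Pi Z_\perp^* .
\]
The two summands of $\Sigma_0$ act on the orthogonal spaces $\cS_2$ and $\cS^\perp$.

Given $\mathbf U$, the last $m-d$ rows of $\sqrt n\,Z_\perp$ are independent centered Gaussian elements of $\cH$ with covariance $n^{-1}\sum_ir_i\otimes r_i$. The law of large numbers in Hilbert--Schmidt norm gives $(n/m)Z_\perp^*Z_\perp\to C_Y-L^*L$. As $L\Pi=0$, it follows that $(n/m)\lambda_j(Z_\perp\Pi Z_\perp^*)\to\nu_j$. Block elimination shows that $\tM$ is congruent to $\diag(\bM_{11},\Sigma)$ through a matrix $\bI+O_p(\omega)$. By the min--max principle, their ordered eigenvalues agree up to factors $1+O_p(\omega)$. This proves (i).

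Let $v\in\cS_1^\perp$ be a unit eigenvector of $\Sigma_0$, with eigenvalue $\ell=O_p(\omega^2)$. Put $\hat v=v-\bM_{11}^{-1}\bM_{12}v$. Then $|\hat v-v|=O_p(\omega)$ and $\tM\hat v=\Sigma v=\ell\hat v+o_p(\omega^2)$. Expanding $\hat v$ in the eigenvectors of $\tM$ shows that, for any constant $c>0$,
\begin{align}
\ell\ge\lambda_{d'+1}(\tM)+c\omega^2\quad&\text{implies}\quad(\bI-\tP)v\to0,\label{eq:in}\\
\ell\le\lambda_{d'}(\tM)-c\omega^2\quad&\text{implies}\quad\tP v\to0.\label{eq:out}
\end{align}

Note that $q^2/(m/n)\to\tau$, and write $k=d'-d+1$. At most $d_2+k-1=d'-d_1$ entries of \eqref{eq:list} exceed $(m/n)\nu_k$. Hence $\lambda_{d'+1}(\tM)\le(m/n)\nu_k+o_p(\omega^2)$. In case (ii), \eqref{eq:in} applies to an eigenbasis of $\cS_2$, which proves the claim. In case (iv), $\lambda_{d'}(\tM)\ge(m/n)\nu_{d'-d_1}-o_p(\omega^2)$, and \eqref{eq:out} applies to the same basis.

In case (iii), $\tau$ is finite, and $(n/m)\lambda_{d'}(\tM)$ converges to a limit that is at least $\tau s_{\min}$. If the limit is larger, \eqref{eq:out} applies to an eigenvector for $s_{\min}$, and we are done. If it equals $\tau s_{\min}$, then \eqref{eq:in} applies to the $k$ leading eigenvectors of $Z_\perp\Pi Z_\perp^*$. So $\Ra(\tP)$ contains a $k$-dimensional subspace that is asymptotically orthogonal to $\cS$. Its orthogonal complement in $\Ra(\tP)$ has dimension $d-1$, and some unit vector $v\in\cS$ is orthogonal to this complement. Again $\tP v\to0$.
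\end{proof}

Take $d'=d$, let $n\epsilon_n$ have a finite limit, and suppose that $\nu_1$ and $s_{\min}$ are positive. Parts (ii) and (iii) then give the critical budget \eqref{eq:nstar}: for every fixed $\varepsilon\in(0,1)$, the error tends to $1$ at $n\sim(1-\varepsilon)n^*$ and to $0$ at $n\sim(1+\varepsilon)n^*$.

The failure cannot be repaired by the emulator that follows. For a real square-integrable output at a fresh input, the Gaussian maximal correlation inequality gives
\[
\Var\big(\E[Y|\tP X]\big)\le\|\tP\bP\|^2\Var Y ,
\]
conditionally on the training runs. If $d_1=0$ and (iv) applies, every function of the reduced inputs therefore explains a vanishing fraction of the output variance, however many further runs are used to train it.

\subsection{Choice of parameters and structural dimension}
The input bandwidth and the regularization enter \eqref{eq:nstar} only through $\chi/\beta^2$. This ratio exceeds $1/2$, and approaches $1/2$ for a wide kernel without regularization. If $d=d'=1$ and the direction is hidden, then
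\[
s_1=\sup_{\|g\|_{\cH}\le1}\Cov(U^2,g(Y))^2\le2\nu_1 .
\]
Hence $n^*>\frac12m^{5/3}$ for every such simulator with $s_1>0$, every output kernel and every tuning covered by Proposition \ref{prop:main}. The constant $1/2$ is best possible. It is approached with a linear output kernel, $\epsilon_n=0$, small $\beta$, and $Y=\min(U^2,K)/K$ for large $K$.

Retaining a fixed number of extra directions replaces $\nu_1$ by $\nu_{d'-d+1}$. For a Gaussian output kernel and an output with infinite support, this changes the constant and leaves the exponent $5/3$ as it is.

The exponent can be lowered without any new regression. The spurious eigenvalues come from $\tM^{(1)}$, whereas the hidden directions lie in $\tM^{(2)}$ with the known factor $q^2$. This suggests the following procedure.

\medskip
{\bf Step 1.} Compute $\tM$ and the weighted mean $\bar{\mathbf k}=\sum_iw_i\nabla\mathbf k(X_i)/(\sqrt n\,|w|)$. The weights $w_i$ are proportional to $k_{\mathcal X}(X_i,0)$.

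{\bf Step 2.} Form $\tM^{(1)}=\bar{\mathbf k}^T(\bG_X+n\epsilon_n\bI)^{-1}\bG_Y(\bG_X+n\epsilon_n\bI)^{-1}\bar{\mathbf k}$ and
\[
\hat\bM_n=\tM^{(1)}+q^{-2}\big(\tM-\tM^{(1)}\big).
\]

{\bf Step 3.} Use the $d$ leading eigenvectors of $\hat\bM_n$ as the reduced inputs of the emulator.
\medskip

Combining first and second inverse moments is classical \cite{CW,LW}, and Lee \cite{Lee} reweighted the mean of exact gradients in the active subspace matrix. The purpose of the weights here is to undo the shrinkage of the kernel fit. The next result justifies the procedure. It also shows that the original matrix can be kept if $d'$ is allowed to grow slowly.

\begin{proposition}\label{prop:fix}
Assume \eqref{eq:range}, $n/(m\log m)\to\infty$ and $n\epsilon_n=O(1)$. Suppose that $d_2=0$ or $s_{\min}>0$.
\begin{enumerate}
\item[(i)] $\|\hat\bM_n-\bM_1-\bM_2\|\to0$, and the span of the $d$ leading eigenvectors of $\hat\bM_n$ converges to $\cS$.
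\item[(ii)] Let $d'$ depend on $m$. Suppose that there are orthogonal projections $\Pi_m$ in $\cH$, of rank at most $d'-d$, with $\E\|(I-\Pi_m)\psi(Y)\|^2=O(m^{-2})$. Then the unmodified estimator satisfies $\|(\bI-\tP)\bP\|\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
The convergence of $\hat\bM_n$ follows from Proposition \ref{prop:exp}. A vector of $\cS$ annihilated by $\bM_1$ is hidden, so $\bM_1+\bM_2$ is positive definite on $\cS$. It vanishes on $\cS^\perp$, which proves (i).

The fit is linear in $\Psi$. Apply the argument for \eqref{eq:lip} to the fit of the outputs $(I-\Pi_m)\psi(Y_j)$. By \eqref{eq:pos}, its squared RKHS norm is $O_p(n/m^2)$, so that
\[
\|\bar J(I-\Pi_m)\|^2\le\max_i\|J_i(I-\Pi_m)\|_F^2=O_p(n/m^3)=o_p(q^2).
\]
Thus $\tM=\bar J\Pi_m\bar J^*+q^2\bM_2+o_p(q^2)$. The first two terms together have rank at most $d'$, and so $\lambda_{d'+1}(\tM)=o_p(q^2)$. As $q\to0$, \eqref{eq:split} gives $\hat\bM_n\preceq q^{-2}\tM$ eventually. Uniformly over unit vectors $v\perp\Ra(\tP)$ we get $v^T\hat\bM_nv\to0$, and then $\bP v\to0$ by (i).
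\end{proof}

For a bounded real output and a Gaussian output kernel of bandwidth $\sigma$, the feature map has coordinates $e^{-y^2/(2\sigma^2)}(y/\sigma)^j/\sqrt{j!}$, $j\ge0$. Those with $j\ge k$ have total square at most $(y/\sigma)^{2k}/k!$. Part (ii) therefore holds with $d'=d+\lceil3\log m/\log\log m\rceil$. For a linear output kernel, $\tM$ is the average gradient outer product of ordinary kernel ridge regression, and $d'=d+1$ is enough.

\section{Illustrations}
\label{sec:ill}
We compare two exceedance indicators, for which all the constants are explicit. The numbers below are evaluations of the limiting formulas; they do not come from simulations. We use the median bandwidth, so that $\beta=1/2$, and $n\epsilon_n\to0$, so that $\chi\approx0.149$. The output kernel is Gaussian, and its bandwidth cancels because the output is binary. Let $\phi$ be the standard normal density.

\subsection{Study 1: a one-sided exceedance}
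Let $d=1$ and $Y=1\{U>1\}$, with mean $p\approx0.159$. The squared correlation of $U$ and $Y$ is $R^2=\phi(1)^2/(p(1-p))\approx0.439$. By Proposition \ref{prop:lin}, the squared cosine between the estimated and true directions tends to
\[
\frac{(\rho-\vartheta^2)R^2}{1+(\rho-2\vartheta)R^2}.
\]
This is positive for every $\rho>0$, so there is useful information even with fewer runs than inputs. At three runs per input, the ratio in the elliptic study of \cite{LG}, we find $\vartheta\approx0.877$ and a squared cosine of about $0.63$.

\subsection{Study 2: a two-sided exceedance}
Now let $Y=1\{|U|>1\}$, with mean $p\approx0.317$. The direction is hidden, and the squared cosine tends to zero for every $\rho$. Here $\nu_1/s_1=p(1-p)/(4\phi(1)^2)\approx0.925$, and \eqref{eq:nstar} gives $n^*\approx0.69\,m^{5/3}$. This expression is about $1500$ for $m=100$ and about $480{,}000$ for $m=3200$.

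The effect does not require a discontinuous or an even simulator. For $Y=\tanh(x_1)+\cos(x_2)$, the first coordinate is visible. The second is hidden, and $s_1>0$ because $x_2^2$ is correlated with $Y$. The first direction is recovered once $n/m\to\infty$, while the second needs a constant times $m^{5/3}$ runs for every fixed $d'$.

\section{Discussion}
\label{sec:dis}
At budgets proportional to the number of inputs, gKDR acts as a first-moment method. This is consistent with the similar errors reported for gKDR and SIR in the elliptic study of \cite{LG}, although that simulator is only approximately low-dimensional. The advantage of gradients over first moments appears abruptly, at the budget \eqref{eq:nstar}. Below it, the eigenvalues that follow the visible ones have a regular limiting profile $(m/n)\nu_j$, which may show large gaps. A gap in the spectrum is thus not evidence that the corresponding direction affects the simulator.

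The results are asymptotic and concern independent Gaussian inputs, an exact reduction, a fixed output kernel and a bandwidth of the order of the median distance. The transition is proved for $m\epsilon_n\to0$ and $n\le m^{2-\delta}$. We have not found the budget for directions that escape both of the first two inverse moments. Nor do the propositions apply directly to strongly correlated inputs such as unwhitened bathymetry coefficients, for which the covariance spectrum will matter. Within these limits, the hidden directions are already present in the fitted gradients when $n\gg m\log m$, and separating the two parts of \eqref{eq:split} extracts them with no further runs.

\begin{thebibliography}{99}
\bibitem{BMR} P.~L. Bartlett, A.~Montanari, and A.~Rakhlin, \emph{Deep learning: a statistical viewpoint}, Acta Numer., 30 (2021), pp.~87--201.

\bibitem{CDW} P.~G. Constantine, E.~Dow, and Q.~Wang, \emph{Active subspace methods in theory and practice: applications to kriging surfaces}, SIAM J. Sci. Comput., 36 (2014), pp.~A1500--A1524.

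\bibitem{CW} R.~D. Cook and S.~Weisberg, \emph{Discussion of ``Sliced inverse regression for dimension reduction''}, J. Amer. Statist. Assoc., 86 (1991), pp.~328--332.

\bibitem{DLB} A.~Damian, J.~D. Lee, and J.~Bruna, \emph{The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models}, arXiv:2506.05500, 2025.

\bibitem{EK} N.~El Karoui, \emph{The spectrum of kernel random matrices}, Ann. Statist., 38 (2010), pp.~1--50.

\bibitem{FL} K.~Fukumizu and C.~Leng, \emph{Gradient-based kernel dimension reduction for regression}, J. Amer. Statist. Assoc., 109 (2014), pp.~359--370.

\bibitem{GMMM} B.~Ghorbani, S.~Mei, T.~Misiakiewicz, and A.~Montanari, \emph{Linearized two-layers neural networks in high dimension}, Ann. Statist., 49 (2021), pp.~1029--1054.

\bibitem{GCC} A.~Glaws, P.~G. Constantine, and R.~D. Cook, \emph{Inverse regression for ridge recovery: a data-driven approach for parameter reduction in computer experiments}, Stat. Comput., 30 (2020), pp.~237--253.

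\bibitem{Lee} M.~R. Lee, \emph{Modified active subspaces using the average of gradients}, SIAM/ASA J. Uncertain. Quantif., 7 (2019), pp.~53--66.

\bibitem{LW} B.~Li and S.~Wang, \emph{On directional regression for dimension reduction}, J. Amer. Statist. Assoc., 102 (2007), pp.~997--1008.

\bibitem{Li} K.-C. Li, \emph{Sliced inverse regression for dimension reduction}, J. Amer. Statist. Assoc., 86 (1991), pp.~316--327.

\bibitem{LZL} Q.~Lin, Z.~Zhao, and J.~S. Liu, \emph{On consistency and sparsity for sliced inverse regression in high dimensions}, Ann. Statist., 46 (2018), pp.~580--610.

\bibitem{LG} X.~Liu and S.~Guillas, \emph{Dimension reduction for Gaussian process emulation: an application to the influence of bathymetry on tsunami heights}, SIAM/ASA J. Uncertain. Quantif., 5 (2017), pp.~787--812; arXiv:1603.07888.

\bibitem{MM} M.~Mondelli and A.~Montanari, \emph{Fundamental limits of weak recovery with applications to phase retrieval}, Found. Comput. Math., 19 (2019), pp.~703--773.

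\bibitem{PWZ} P.~Pandit, Z.~Wang, and Y.~Zhu, \emph{Universality of kernel random matrices and kernel regression in the quadratic regime}, arXiv:2408.01062, 2024.

\bibitem{V} R.~Vershynin, \emph{Introduction to the non-asymptotic analysis of random matrices}, in Compressed Sensing: Theory and Applications, Cambridge University Press, 2012, pp.~210--268.

\bibitem{ZDDF} L.~Zhu, D.~Davis, D.~Drusvyatskiy, and M.~Fazel, \emph{Average gradient outer product in kernel regression provably recovers the central subspace for multi-index models}, arXiv:2605.15082, 2026.
\end{thebibliography}

\end{document}
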